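# A Short Proof of the Auxiliary-Variable CVaR Bounds for Risk-Averse Policy Evaluation in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent that plans with a simplified model needs to know how far its risk estimate can be from the truth. Pariente and Indelman answer this question for the Conditional Value-at-Risk (CVaR). Their central theorem bounds the CVaR of a random variable $X$ from above and below through an auxiliary variable $Y$ whose distribution function is within $\epsilon$ of that of $X$.

We prove this theorem in full, directly from the minimization formula that defines CVaR. The upper and lower bounds come from one inequality, used once as stated and once with $X$ and $Y$ exchanged. That inequality is proved by evaluating the objective at the smaller of two thresholds. The argument needs no quantiles, no extremal distributions and no support assumption on $Y$.

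We also derive the resulting value function bounds for partially observable Markov decision processes (POMDPs). Three of the printed POMDP statements need correction, and we give counterexamples and valid versions.

## 1 Introduction

Evaluating a policy in a POMDP usually requires simulating many belief trajectories. A cheaper model reduces this cost, but it changes the distribution of the return. For a risk-averse agent, the relevant change is the one in the upper tail.

Pariente and Indelman (2026), cited below as [PI], control this change in two steps. They bound the distance between the distribution functions of the original and simplified returns, and then convert that distance into bounds on CVaR. The conversion is [PI, Theorem 5.1]. Their value function bounds and their CVaR confidence bounds all rest on it, so we treat it as the main theorem.

Our proof works with $G_X(\beta)=\beta\,\mathrm{CVaR}_\beta(X)$ and reduces the theorem to the implication

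$$
F_Y-F_X\le\epsilon\quad\Longrightarrow\quad G_X(\beta+\epsilon)\le G_X(\epsilon)+G_Y(\beta).
$$

Each term on the right is an infimum over a threshold. Given a threshold for each, their minimum is a good enough threshold for the left side.

This paper contributes the following:

- A short, self-contained proof of all four cases of [PI, Theorem 5.1], under weaker hypotheses. The whole proof is Appendices A.1 and A.2.
- Short derivations of the value function bounds and their finite-sample versions.
- Counterexamples to [PI, Theorems 6.2, 7.3 and 7.4] as printed, and corrected statements.

Section 2 compares the proof with earlier ones, and Sections 3 and 4 fix notation. Section 5 states the CVaR bounds, which Sections 6 and 7 apply to POMDPs. Section 8 gives the counterexamples, and Section 9 concludes. All proofs are in the appendices.

## 2 Related Work

Bounds of this form appear in Pariente and Indelman (2024, 2025) and in [PI]. The proof in [PI] builds two piecewise functions around $F_Y$, checks that they are distribution functions, and checks that they enclose $F_X$. It then applies monotonicity of CVaR under stochastic dominance and evaluates a quantile integral for each function. Thomas and Learned-Miller (2019) used such envelopes around an empirical distribution, and Liang and Luo (2023) used them for general monotone risk measures.

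The shortest earlier route we know omits the envelopes and inserts the bound on $F_X-F_Y$ into the quantile integral, as in equations (24)–(25) of [PI]. It relies on the theorem that the minimization formula equals the quantile integral, including for laws with atoms (Acerbi and Tasche 2002). One then shifts a generalized inverse in each direction and treats separately the levels that leave $(0,1)$. Our proof removes the representation theorem and the generalized inverses, and it makes one estimate for both directions.

Working with the minimization formula is a familiar technique. Pflug (2000) proves convexity of CVaR by averaging two thresholds. Reusing one law's threshold for another gives Lipschitz estimates, as in Li, Chaliasos and Xu (2026, Lemma 1). For expectations over $L^1$ balls, Jiang and Guan (2018) obtain a mixture of CVaR and the essential supremum like the upper bound below. In quantile language, our key inequality compares a range value-at-risk with a CVaR, and is related to the inequalities of Embrechts, Liu and Wang (2018).

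We do not claim the key inequality itself as new, since it is case 2(a) of [PI, Theorem 5.1] without the support assumptions. Our contribution is its direct proof and the reduction of the whole theorem to it.

The applications use two standard arguments. Theorem 6.1 is a form of the simulation lemma (Kearns and Singh 2002; see also Abate, Redig and Tkachev 2014). The treatment of sample extremes in Theorem 7.1 is the tolerance-limit argument of Wilks (1941).

## 3 Preliminaries

### 3.1 Partially Observable Markov Decision Process

We view a POMDP as a belief-MDP with a standard Borel belief space and transition kernel $P(\cdot\mid b,a)$. The measurable cost $c(b,a)$ takes values in $[R_{\min},R_{\max}]$. Fix an initial belief $b_k$, an action $a_k$, a horizon $T$ and a measurable policy $\pi$, and set $a_t=\pi_t(b_t)$ for $t>k$. The return is

$$
R_{k:T}\triangleq\sum_{t=k}^T c(b_t,a_t).
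$$

It always lies between $D_{\min}\triangleq(T-k+1)R_{\min}$ and $D_{\max}\triangleq(T-k+1)R_{\max}$.

### 3.2 Conditional Value-at-Risk

As in [PI, Section 3.3], random variables are integrable, $F_X$ is the cumulative distribution function (CDF) of $X$, and CVaR is defined by the formula of Rockafellar and Uryasev (2000):

$$
\mathrm{CVaR}_\alpha(X)\triangleq\inf_{w\in\mathbb R}\Big\{w+\frac1\alpha\,\mathbb E(X-w)^+\Big\},\qquad \alpha\in(0,1].
$$

We clear the denominator and write

$$
G_X(\beta)\triangleq\inf_{w\in\mathbb R}\big\{\beta w+\mathbb E(X-w)^+\big\},\qquad \beta\in[0,1]. \tag{1}
$$

Thus $G_X(\beta)=\beta\,\mathrm{CVaR}_\beta(X)$ for $\beta>0$. The infimum is finite because $(X-w)^+\ge\beta(X-w)$. Letting $w\to+\infty$ gives $G_X(0)=0$, and letting $w\to-\infty$ gives $G_X(1)=\mathbb E[X]$. Accordingly, $\epsilon\,\mathrm{CVaR}_\epsilon$ is read as $0$ when $\epsilon=0$.

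The only other fact used for the main theorem is the tail formula for an expectation:

$$
\mathbb E(X-w)^+=\int_w^\infty P(X>z)\,dz. \tag{2}
$$

The finite-sample results also use the one-sided Dvoretzky–Kiefer–Wolfowitz inequality.

**Theorem 3.1 (Massart 1990).** *Let $\hat F$ be the empirical CDF of $n$ independent samples from $F$. Let $\delta\in(0,1/2]$ and $\eta=\sqrt{\ln(1/\delta)/(2n)}$. Each of the events $\sup_z(\hat F(z)-F(z))\le\eta$ and $\sup_z(F(z)-\hat F(z))\le\eta$ has probability at least $1-\delta$.*

## 4 Problem Formulation

The simplified model replaces the kernel $P$ by a kernel $P_s$ and keeps the cost and the policy. We also write $P$ and $P_s$ for the two laws of the trajectory $b_{k:T}$, and $\mathbb E^s$ for expectation under $P_s$.

In the POMDP application, $X$ has the law of $R_{k:T}$ under $P$, and $Y$ has its law under $P_s$. The aim is to bound

$$
Q^\pi_M(b_k,a_k,\alpha)\triangleq\mathrm{CVaR}_\alpha(X)
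$$

using the law of $Y$, or samples from it, together with a bound on the discrepancy between the models.

## 5 CVaR Bounds

In this section $X$ and $Y$ are arbitrary integrable random variables. Inequalities between CDFs are required to hold at every point of $\mathbb R$.

### 5.1 Theoretical CVaR Bounds

**Theorem 5.1.** *Let $\alpha\in(0,1]$ and $\epsilon\in[0,1]$.*

1. ***Upper Bound.** Suppose that $F_Y-F_X\le\epsilon$ and $X\le b_X$ almost surely.*

   *(a) If $\alpha>\epsilon$, then*
   $$\mathrm{CVaR}_\alpha(X)\le\frac\epsilon\alpha\,b_X+\Big(1-\frac\epsilon\alpha\Big)\mathrm{CVaR}_{\alpha-\epsilon}(Y).$$

   *(b) If $\alpha\le\epsilon$, then $\mathrm{CVaR}_\alpha(X)\le b_X$.*

2. ***Lower Bound.** Suppose that $F_X-F_Y\le\epsilon$.*

   *(a) If $\alpha+\epsilon\le1$, then*
   $$\mathrm{CVaR}_\alpha(X)\ge\Big(1+\frac\epsilon\alpha\Big)\mathrm{CVaR}_{\alpha+\epsilon}(Y)-\frac\epsilon\alpha\,\mathrm{CVaR}_\epsilon(Y).$$

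   *(b) If $\alpha+\epsilon>1$ and $X\ge a_X$ almost surely, then*
   $$\mathrm{CVaR}_\alpha(X)\ge\frac1\alpha\Big(\mathbb E[Y]-\epsilon\,\mathrm{CVaR}_\epsilon(Y)+(\alpha+\epsilon-1)\,a_X\Big).$$

*Proof.* See Appendix A.2. ∎

The statement in [PI] also assumes $Y\le b_Y$ in part 1 and $Y\ge a_Y$ in part 2, and uses the endpoints $\max(b_X,b_Y)$ and $\min(a_X,a_Y)$. These are themselves almost sure bounds on $X$, so that statement is a special case of Theorem 5.1.

Both parts follow from one lemma.

**Lemma 5.2.** *Let $\beta,\epsilon\ge0$ with $\beta+\epsilon\le1$. If $F_Y-F_X\le\epsilon$, then*

$$
G_X(\beta+\epsilon)\le G_X(\epsilon)+G_Y(\beta).
$$

*Proof.* See Appendix A.1. ∎

Informally, once the worst $\epsilon$ of the mass of $X$ is set aside, the next $\beta$ of its mass costs no more than the worst $\beta$ of the mass of $Y$.

For the applications, fix $\alpha$. Let $U(Y,\epsilon,d)$ be the right side of part 1 with $d$ in place of $b_X$. Let $L(Y,\epsilon,d)$ be the right side of part 2 with $d$ in place of $a_X$. When $d$ is not an almost sure bound on $X$, a remainder appears.

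**Corollary 5.3.** *Let $\epsilon\in[0,1]$ and $d\in\mathbb R$.*

1. *If $F_Y-F_X\le\epsilon$, then $\mathrm{CVaR}_\alpha(X)\le U(Y,\epsilon,d)+\frac1\alpha\mathbb E(X-d)^+$.*
2. *If $F_X-F_Y\le\epsilon$, then $\mathrm{CVaR}_\alpha(X)\ge L(Y,\epsilon,d)-\frac1\alpha\mathbb E(d-X)^+$.*

*Proof.* See Appendix A.3. ∎

### 5.2 Concentration Inequalities

Let $\hat Y$ have the empirical law of $n$ independent samples of $Y$. Take $\delta$ and $\eta$ as in Theorem 3.1, and put $\epsilon'\triangleq\min(\epsilon+\eta,1)$.

**Corollary 5.4.** *Assume the hypothesis of either part of Corollary 5.3. With probability at least $1-\delta$, the conclusion of that part holds with $(\hat Y,\epsilon')$ in place of $(Y,\epsilon)$, simultaneously for all $d$.*

*Proof.* See Appendix A.4. ∎

When $d$ is an almost sure bound, the remainder vanishes and we obtain the confidence bounds of [PI, Theorem 5.7].

## 6 Value Function Bounds

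Let $\Delta^s(b,a)\in[0,2]$ be the $L^1$ distance between $P(\cdot\mid b,a)$ and $P_s(\cdot\mid b,a)$, and set

$$
\mathcal E\triangleq\sum_{t=k}^{T-1}\mathbb E^s[\Delta^s(b_t,a_t)].
$$

**Theorem 6.1.** *Every measurable set $A$ of belief trajectories satisfies $|P(A)-P_s(A)|\le\mathcal E/2$. In particular, the returns $X$ and $Y$ of Section 4 satisfy $|F_X-F_Y|\le\mathcal E/2$.*

*Proof.* See Appendix B.1. ∎

This implies [PI, Theorem 6.1], where the bound is $\mathcal E$. In this section and the next, $\epsilon$ is any number with $\min(\mathcal E/2,1)\le\epsilon\le1$. The choice $\epsilon=\min(\mathcal E,1)$ of [PI] is allowed.

**Theorem 6.2.** *For all real $d_{\min}$ and $d_{\max}$,*

$$
L(Y,\epsilon,d_{\min})-\frac{\mathbb E(d_{\min}-X)^+}{\alpha}
\;\le\; Q^\pi_M(b_k,a_k,\alpha)\;\le\;
U(Y,\epsilon,d_{\max})+\frac{\mathbb E(X-d_{\max})^+}{\alpha}.
$$

*Each remainder vanishes when its endpoint bounds the original return almost surely.*

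*Proof.* See Appendix B.2. ∎

With almost sure endpoints, these are the bounds of [PI, Theorem 6.2], after a sign correction explained in Section 8.

## 7 Online Bound Estimation

Draw $n$ independent returns from the simplified model. Define $\hat Y$, $\delta$ and $\epsilon'$ as in Section 5.2, and abbreviate $Q=Q^\pi_M(b_k,a_k,\alpha)$.

**Theorem 7.1.**

1. ***Known Return Bounds.** If $X\le d_{\max}$ almost surely, then $Q\le U(\hat Y,\epsilon',d_{\max})$ with probability at least $1-\delta$. If $X\ge d_{\min}$ almost surely, then $Q\ge L(\hat Y,\epsilon',d_{\min})$ with probability at least $1-\delta$.*

2. ***Estimated Return Bounds.** Let $\hat d_{\min}$ and $\hat d_{\max}$ be the smallest and largest sampled returns, and let $p=\ln(1/\delta)/n$. Each of the following holds with probability at least $1-2\delta$:*
$$
Q\le U(\hat Y,\epsilon',\hat d_{\max})+\frac{\epsilon+p}{\alpha}\,(D_{\max}-\hat d_{\max}),
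$$
$$
Q\ge L(\hat Y,\epsilon',\hat d_{\min})-\frac{\epsilon+p}{\alpha}\,(\hat d_{\min}-D_{\min}).
$$

*Proof.* See Appendix B.3. ∎

## 8 Limitations

Theorem 5.1 recovers the main theorem of [PI] without loss. Theorems 6.2 and 7.1 differ from [PI, Theorems 6.2, 7.3 and 7.4] because those statements fail as printed, for two reasons.

Both examples below have $T=k+1$, zero initial cost, and a fully observed next state whose cost is the return. Then $\mathcal E$ is the $L^1$ distance between the laws of $X$ and $Y$. In both examples we use the value of [PI], which is $\epsilon=\mathcal E=0.2$.

**Endpoints that hold only with high probability.** The three statements allow such endpoints without a remainder. Let $Y=0$, let $X$ be Bernoulli with mean $0.1$, and take $\alpha=1/2$. Then $Q=0.2$.

The endpoint $d_{\max}=0$ meets the hypotheses in [PI] with $\delta_{d_{\max}}=0.2$, and it also equals $\hat d_{\max}$ for every sample. All three printed upper bounds are therefore $0$. They hold with probability zero, although the asserted probabilities are positive for $\delta<1$.

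**The sign in the lower bound.** The three statements contain $-(\alpha+\epsilon-1)d_{\min}$, or its sample analogue, where Theorem 5.1 gives a plus sign. For $d_{\min}\ge0$ the printed bound is merely weaker, but for $d_{\min}<0$ it can fail.

Let $X=-1$, and let $Y$ equal $-1$ with probability $0.9$ and $0$ otherwise. Take $\alpha=0.9$ and $d_{\min}=-1$. Then $\mathbb E[Y]=-0.9$ and $G_Y(0.2)=-0.1$. The lower bound printed in [PI, Theorem 6.2] is $-7/9$, which exceeds $Q=-1$. With the plus sign it equals $-1$.

We do not revisit the non-uniform bounds, the observation-model specialization, the estimation of $\epsilon$, or the experiments of [PI].

## 9 Conclusions

The auxiliary-variable CVaR bounds follow from one comparison of three values of the Rockafellar–Uryasev objective. Exchanging $X$ and $Y$ turns the upper estimate into the lower one. The proof also shows that only the support of $X$ matters, so inexact endpoints can be handled by truncating $X$.

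## Appendix A. CVaR Bounds Proofs

### A.1 Proof of Lemma 5.2

The hypothesis says that $P(X>z)\le\epsilon+P(Y>z)$ for all $z$. Fix $u,v\in\mathbb R$ and put $w=\min(u,v)$. The interval $(w,u)$ is either empty or equal to $(v,u)$, so it lies in $(v,\infty)$. By (2),

$$
\mathbb E(X-w)^+-\mathbb E(X-u)^+=\int_w^uP(X>z)\,dz\le\epsilon(u-w)+\mathbb E(Y-v)^+.
$$

Add $\beta w\le\beta v$ and rearrange:

$$
(\beta+\epsilon)w+\mathbb E(X-w)^+\le\big[\epsilon u+\mathbb E(X-u)^+\big]+\big[\beta v+\mathbb E(Y-v)^+\big].
$$

The left side is at least $G_X(\beta+\epsilon)$. Taking the infimum over $u$ and $v$ proves the lemma. ∎

### A.2 Proof of Theorem 5.1

We prove each inequality multiplied by $\alpha$.

**Upper bound.** Taking $w=b_X$ in (1) gives $G_X(\beta)\le\beta b_X$ for every $\beta$. With $\beta=\alpha$ this is 1(b). For 1(a), Lemma 5.2 gives

$$
G_X(\alpha)\le G_X(\epsilon)+G_Y(\alpha-\epsilon)\le\epsilon b_X+G_Y(\alpha-\epsilon).
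$$

**Lower bound.** Lemma 5.2 with $X$ and $Y$ exchanged gives

$$
G_X(\beta)\ge G_Y(\beta+\epsilon)-G_Y(\epsilon),\qquad 0\le\beta\le1-\epsilon. \tag{3}
$$

With $\beta=\alpha$ this is 2(a).

For 2(b), the objective defining $G_X(\alpha)$ equals $\mathbb E[X]-(1-\alpha)w$ on $w\le a_X$, which is nonincreasing in $w$. The infimum may therefore be taken over $w\ge a_X$, where $\alpha w\ge(1-\epsilon)w+(\alpha+\epsilon-1)a_X$. Together with (3) at $\beta=1-\epsilon$, this yields

$$
G_X(\alpha)\ge G_X(1-\epsilon)+(\alpha+\epsilon-1)a_X\ge\mathbb E[Y]-G_Y(\epsilon)+(\alpha+\epsilon-1)a_X. \qquad ∎
$$

### A.3 Proof of Corollary 5.3

For part 1, let $X'=\min(X,d)$. Then $X'\le d$ and $F_{X'}\ge F_X$, so Theorem 5.1 gives $\mathrm{CVaR}_\alpha(X')\le U(Y,\epsilon,d)$. Since $(X-w)^+\le(X'-w)^++(X-d)^+$ for all $w$, we also have $G_X(\alpha)\le G_{X'}(\alpha)+\mathbb E(X-d)^+$.

For part 2, let $X''=\max(X,d)$. Then $X''\ge d$ and $F_{X''}\le F_X$, so $\mathrm{CVaR}_\alpha(X'')\ge L(Y,\epsilon,d)$. Since $(X''-w)^+\le(X-w)^++(d-X)^+$ for all $w$, we also have $G_{X''}(\alpha)\le G_X(\alpha)+\mathbb E(d-X)^+$. ∎

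### A.4 Proof of Corollary 5.4

Suppose that $F_Y-F_X\le\epsilon$. By Theorem 3.1, with probability at least $1-\delta$ we have $F_{\hat Y}-F_Y\le\eta$. On this event $F_{\hat Y}-F_X\le\epsilon'$, because a difference of CDFs never exceeds $1$. Corollary 5.3 then applies to $X$ and $\hat Y$ for every $d$. The lower bound follows in the same way from the event $F_Y-F_{\hat Y}\le\eta$. ∎

## Appendix B. Simplification Proofs

### B.1 Proof of Theorem 6.1

Set $h_T=\mathbf 1_A$ and, for $t=T-1,\dots,k$,

$$
h_t(b_{k:t})=\int h_{t+1}(b_{k:t},b')\,P(db'\mid b_t,a_t).
$$

Then $0\le h_t\le1$, $h_k=P(A)$ and $\mathbb E^s[h_T]=P_s(A)$. Telescoping and conditioning on $b_{k:t}$ give

$$
P(A)-P_s(A)=\sum_{t=k}^{T-1}\mathbb E^s[h_t-h_{t+1}]
=\sum_{t=k}^{T-1}\mathbb E^s\Big[\int\big(h_{t+1}(b_{k:t},b')-\tfrac12\big)\,(P-P_s)(db'\mid b_t,a_t)\Big].
$$

Subtracting $\frac12$ changes nothing because both kernels have mass one. Each inner integral has absolute value at most $\frac12\Delta^s(b_t,a_t)$, which proves the first claim. For the second, take $A=\{R_{k:T}\le z\}$. ∎

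### B.2 Proof of Theorem 6.2

Theorem 6.1 gives $|F_X-F_Y|\le\min(\mathcal E/2,1)\le\epsilon$. Apply part 1 of Corollary 5.3 with $d=d_{\max}$ and part 2 with $d=d_{\min}$. ∎

### B.3 Proof of Theorem 7.1

Since $|F_X-F_Y|\le\epsilon$, part 1 is Corollary 5.4 with zero remainder.

For part 2, we first show that $1-F_Y(\hat d_{\max})\le p$ with probability at least $1-\delta$. This is trivial if $p\ge1$. Otherwise let $q=\inf\{z:P(Y>z)\le p\}$, so that

$$
P(Y>q)\le p\le P(Y\ge q).
$$

All $n$ samples fall below $q$ with probability at most $(1-p)^n\le e^{-np}=\delta$. Outside that event $\hat d_{\max}\ge q$, which proves the claim.

On the event of the claim, $1-F_X(\hat d_{\max})\le\epsilon+p$. With the sample held fixed, $X\le D_{\max}$ then gives

$$
\mathbb E(X-\hat d_{\max})^+\le(\epsilon+p)(D_{\max}-\hat d_{\max}).
$$

Corollary 5.4 holds simultaneously for all $d$, so it applies at $d=\hat d_{\max}$. A union bound over the two events gives the upper bound.

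The same argument for $-X$ and $-Y$, whose CDFs also differ by at most $\epsilon$ by Theorem 6.1, gives

$$
\mathbb E(\hat d_{\min}-X)^+\le(\epsilon+p)(\hat d_{\min}-D_{\min})
$$

with probability at least $1-\delta$. The lower bound follows from Corollary 5.4 and another union bound. ∎
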